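# Redundant Requests in Multi-Cloud Storage With Dependent Latencies: The Regret Exponent Is a Step Function

Claude

*Autonomous unpublished manuscript*

***Abstract*—An erasure-coded operation can be sent to $n$ of $N$ cloud nodes and completed when the fastest $k$ have answered. We determine how this redundancy affects the speed of learning a placement, measured by latency regret against the best $k$ nodes. Latencies are bounded and independent across time slots. They may be arbitrarily dependent across nodes, and their joint law has at most $\gamma$ stationary segments in $T$ slots. Let $n=\lfloor N^\alpha\rfloor$, where $0<\alpha<1$ and $1/\alpha$ is not an integer, and let $k\to\infty$ with $k=N^{o(1)}$. We prove that regret $\mathrm{poly}(N)\,\gamma^{\beta}T^{1-\beta}$ is attainable on all polynomial horizons if and only if $\beta\le 1/\lceil 1/\alpha\rceil$. In this regime, square-root regret therefore needs about $\sqrt N$ requests per slot, and the exponent is constant between $N^{1/3}$ and $N^{1/2}$ requests. Our policy needs neither $\gamma$ nor a change detector, but it is not computationally efficient. The lower bound holds for every policy. It rests on a random algebraic variety that contains many flats, yet has few points lying on many of the hyperplanes that a policy can select.**

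***Index Terms*—Combinatorial multi-armed bandit, erasure codes, lower bound, multi-cloud storage, polynomial method, redundant requests.**

## I. Introduction

### A. Motivation and Challenges

Multi-cloud storage spreads the coded chunks of an object over several providers. An operation that needs $k$ chunks is as slow as the slowest of them, so the choice of nodes governs its latency. Li et al. [1] cast this choice as a non-stationary combinatorial multi-armed bandit (CMAB). They state a regret bound of order $\sqrt{\gamma T\ln T}$ times the number of chunks, with a gap-dependent constant. Their scheme avoids enumerating placements by keeping separate statistics for each node, which they justify by independence among the nodes.

Nodes share links, exchange points and failure domains, however, so their latencies can be dependent. One could treat every $k$-set as an arm [2]. This retains square-root regret, but with a prefactor of about $\binom Nk^{1/2}$.

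Erasure coding offers another option. The client can contact $n>k$ nodes and keep the first $k$ answers. The extra requests lower the latency and also reveal more of its joint distribution. We ask how much redundancy restores a guarantee like that of [1], and what can be achieved with less.

The main challenge is the lower bound. A policy with $n$ requests can run $n/k$ placements at once, and it can combine fast nodes from different placements. A hard environment must hide one $k$-set that beats all such combinations.

### B. Our Contributions

We consider bounded latencies that are independent across slots, ignore prices, and do not restrict computation. Let $p\ge2$ be an integer.

- We give a policy that uses $O(k(N/k)^{1/p}\ln^2T)$ requests per slot and has regret $\tilde O\big((kN\gamma)^{1/p}T^{1-1/p}\big)$ (Theorem 1).
- Fix $\alpha<1/(p-1)$, $\beta>1/p$ and $C>0$. We prove that no policy with $N^\alpha$ requests guarantees regret $N^C\gamma^\beta T^{1-\beta}$. This holds for large $N$ and every $k$ between a large constant and a small power of $N$ (Theorem 2).
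- Together, the two bounds give the exact exponent $1/\lceil1/\alpha\rceil$ on polynomial horizons, when $1/\alpha$ is not an integer, $k\to\infty$ and $k=N^{o(1)}$ (Corollary 1).

Section II reviews earlier work, and Section III defines the problem. Sections IV and V give the upper and lower bounds, and Section VI concludes. The appendices construct the geometric object used in Section V.

## II. Related Work

### A. Redundancy in Cloud Storage

The effect of redundant requests on latency has been analyzed in queueing models [3], [4]. Those studies take the service model as given. Here the latency law is unknown, and the quantity of interest is the cost of learning it.

### B. Combinatorial MABs and Probing

Chen et al. [5] obtain square-root regret with a polynomial prefactor for monotone non-linear rewards of independent arms. The closest lower bound to ours is due to Simchowitz, Jamieson and Recht [6]. They plant a $(k-1)$-wise independent set among independent arms and show that finding the best set for the maximum reward takes exhaustive search. We borrow their idea of planting by limited independence. Their learner selects as many arms as its benchmark, as does the learner in the adversarial lower bounds of [7].

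Bhaskara et al. [8] and Falck and Orton [9] let the learner probe several arms and keep the best, which corresponds to $k=1$. The extension in [9] to larger benchmarks requires submodular rewards. The event that at least $k\ge2$ nodes are fast is not submodular. Table I summarizes the comparison.

TABLE I. COMPARISON OF RESULTS

| Work | Arms | Learner / benchmark size | Result |
|---|---|---|---|
| [1], [5] | Independent | Equal | Square-root regret |
| [6] | Dependent | Equal | Exhaustive-search lower bound |
| [8], [9] | Stochastic or adversarial | Several / one | Regret below $\sqrt T$ |
| This paper | Dependent | $N^\alpha$ / $k$ | Exact exponent (Corollary 1) |

We also use several established techniques. Our policy combines level-wise itemset search [10], intersections of random sets as in dependent random choice [11], logarithmically many greedy rounds as in [9], and windows of geometric lengths [12]. Our variety is obtained by Bukh's random algebraic method [13], which Sudakov and Tomon [14] used to construct evasive sets. Our incidence bound adapts the minimal-degree proof of the joints theorem [15], [16].

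## III. System Modelling and Problem Formulation

### A. Data Placement Modelling

In slot $t$, node $v\in[N]$ has latency $l_v(t)\in[0,1]$. The vectors $l(1),\dots,l(T)$ are independent. The horizon splits into at most $\gamma$ intervals, called *segments*, and the law of $l(t)$ is constant on each. These laws are otherwise arbitrary.

A policy knows $N,k,n,T$ and may be randomized. In slot $t$ it requests a set $Q_t$ of at most $n$ nodes and then observes their latencies. The *access latency* $L_Q(t)$ is the $k$th smallest latency in $Q$, with $L_Q(t)=1$ if $|Q|<k$.

This describes a write that completes once $k$ distinct coded chunks are stored, or a read when every node holds a chunk. For $n=k$, it is the latency term of the utility in [1].

### B. Problem Formulation

The regret of a policy is
$$R(T)=\sum_{t=1}^T\Big(\mathbb E\,L_{Q_t}(t)-\min_{|S|=k}\mathbb E\,L_S(t)\Big).$$
We write $R^*(N,k,n,\gamma,T)$ for its minimax value over policies and environments.

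### C. Reformulation by Fast Sets

Let the policy draw $z_t$ uniformly from $[0,1]$, and call $W_t=\{v:l_v(t)\le z_t\}$ the *fast set*. The policy observes $W_t\cap Q_t$. For a law $\nu$ of the fast set $W$, define
$$f_\nu(Q)=\Pr_\nu(|Q\cap W|\ge k),\qquad \nu[A]=\Pr_\nu(A\subseteq W).$$
Then $\mathbb E L_Q=1-f_\nu(Q)$, so the regret of $Q$ in one slot is
$$\max_{|S|=k}\nu[S]-f_\nu(Q).\tag{1}$$
For a random set $Q$ independent of $W$, the value $f_\nu(Q)$ also averages over $Q$.

## IV. Placement Strategy Under Dependent Latencies

Fix an integer $p\ge2$. Put $\theta=(k/N)^{1/p}$ and $m=\lceil4k/\theta\rceil$. We assume $m\le N$, since otherwise the budget in Theorem 1 allows requesting every node.

### A. Covering or Serving

The policy grows sets that are often entirely fast, one node at a time. There may be too many such sets to test separately. The next lemma shows that either they can be tested in parallel, or a good request is already available.

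***Lemma 1:*** For every family $\mathcal H$ of subsets of $[N]$ and every $g\in(0,1]$, there is a random set $Q$ with $|Q|\le m$ that has one of the following properties.

- (a) $\Pr(A\subseteq Q)\ge(g/2)^{p-1}$ for every $A\in\mathcal H$.
- (b) $f_\nu(Q)\ge g/4$ for every law $\nu$ with $\nu[A]\ge g$ for all $A\in\mathcal H$.

*Proof:* The laws in (b) form a nonempty compact convex set. Suppose that no random set satisfies (b). By the minimax theorem, one of these laws $\nu$ has $f_\nu(Q)<g/4$ for all $|Q|\le m$.

Let $V\subseteq[N]$ with $|V|>m$, and let $Q$ be a uniform $m$-subset of $V$. If $|W\cap V|>\theta|V|$, then $|Q\cap W|$ has mean $\mu\ge4k$ and variance at most $\mu$. By Chebyshev's inequality, it is below $k$ with probability at most $16/(9\mu)<1/2$. Hence
$$\Pr_\nu(|W\cap V|>\theta|V|)\le g/2.\tag{2}$$

Start from $V=[N]$ and repeat the following $p-1$ times: if $|V|>m$, intersect $V$ with a fresh sample from $\nu$. Output $V$ if $|V|\le m$, and $\emptyset$ otherwise.

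Fix $A\in\mathcal H$. By (2), with conditional probability at least $g/2$, each sample both contains $A$ and leaves at most $\theta|V|$ nodes. Since $N\theta^{p-1}=k/\theta\le m$, the output satisfies (a). ∎

The law $\nu$ in this proof is computed from $\mathcal H$. Sampling from it costs no requests.

### B. Online Data Placement

Algorithm 1 builds a list $\mathcal U$ of random sets. In every slot, it draws each member afresh and requests their union $U$. It puts $W'=W$ if $|U\cap W|<k$, and $W'=\emptyset$ otherwise. Its parameters are
$$B=\lceil16\ln T\rceil,\qquad \ell_g=\lceil C_1k\ln(NT)/g\rceil,\qquad \rho_g=(g/4)^{p-1}m/N,$$
where $C_1$ is a large absolute constant.

**Algorithm 1: Learning in One Window.**

**Input:** a power $\varepsilon$ of $1/2$ with $1/T\le\varepsilon\le1$. **Output:** the list $\mathcal U$, initially empty.

Run $B$ stages. In each stage, do the following for $g=1,\frac12,\dots,\varepsilon$.

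1. Set $\mathcal H_0=\{\emptyset\}$.
2. For $i=1,\dots,k$:
   - Obtain $Q$ from Lemma 1 applied to $(\mathcal H_{i-1},g/2)$. If it satisfies (b), append it to $\mathcal U$ and end the stage.
   - Otherwise, for $\lceil2\ell_g/\rho_g\rceil$ slots, request $U$, a fresh copy of $Q$, and an independent uniform $m$-set.
   - The *candidates* are the sets $A\cup\{v\}$ with $A\in\mathcal H_{i-1}$ and $v\notin A$. Put a candidate in $\mathcal H_i$ if it was fully requested in at least $\ell_g$ of these slots, and lay in $W'$ in at least $3g\ell_g/4$ of the first $\ell_g$ such slots.
3. If $\mathcal H_k\neq\emptyset$, append one of its members to $\mathcal U$ and end the stage.

***Lemma 2:*** Algorithm 1 makes at most $(B+2)m$ requests per slot. It uses at most $\Psi\varepsilon^{-p}$ slots, where $\Psi=C_24^pkN\ln^2(NT)$ for an absolute constant $C_2\ge1$. If the law is constant during the run, then with probability at least $1-1/T$ the final random union $U$ has regret (1) at most $\varepsilon$.

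*Proof:* The request bound is immediate. Since $m\ge k$, each pair $(g,i)$ takes $O(4^pN\ln(NT)g^{-p})$ slots. Summing over $i$, $g$ and the stages gives the time bound.

Let $\nu$ be the law of $W$, and let $\nu'$ be the law of $W'$ in the current stage. Each candidate is fully requested with probability at least $\rho_g$ per slot, independently of $W'$. Call it an *error* to reject a candidate $A$ with $\nu'[A]\ge g$, or to accept one with $\nu'[A]<g/2$. By Chernoff bounds, a given candidate causes an error with probability at most $2\exp(-g\ell_g/32)$.

At most $Bk(1+\log_2T)N^k$ candidates are examined. For large $C_1$, there is thus no error with probability at least $1-1/T$. Assume this event.

Suppose that a stage starts with regret $\Delta\ge\varepsilon$. An optimal $k$-set $S$ satisfies $\nu'[S]\ge\nu[S]-f_\nu(U)=\Delta$. Let $g^*$ be the largest power of $1/2$ not exceeding $\Delta$. At $g=g^*$ no subset of $S$ is rejected, so the stage appends a set $Q$ at some $g\ge g^*>\Delta/2$.

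Either way of appending gives $f_{\nu'}(Q)\ge g/8\ge\Delta/16$. Moreover, $f_\nu(U\cup Q)\ge f_\nu(U)+f_{\nu'}(Q)$. The regret therefore drops to at most $15\Delta/16$. It never increases, and $(15/16)^B\le1/T\le\varepsilon$. ∎

The full policy runs one copy of Algorithm 1 for each power of two $w\in[\Psi,T]$. This copy restarts every $w$ slots. Its input $\varepsilon_w$ is the smallest power of $1/2$ that is at least $(\Psi/w)^{1/p}$, so it finishes within its window.

In each slot, the policy makes the requests of all copies. For each $w$, it also requests a fresh draw of the union that was output in the preceding window, if there is one.

### C. Regret Analysis

***Theorem 1:*** There is an absolute constant $C_0$ with the following property. Let $p\ge2$ be an integer, $1\le k\le N$ and $T\ge2$. If $n\ge C_0k(N/k)^{1/p}\ln^2T$, then the policy above, which does not know $\gamma$, satisfies
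$$R(T)\le C_0\big(kN\gamma\ln^2(NT)\big)^{1/p}\,T^{1-1/p}.$$

*Proof:* The policy makes at most $(1+\log_2T)(2B+2)m\le n$ requests per slot.

Consider the $\tau$th slot of a segment. If $\tau>4\Psi$, take the power of two $w\in(\tau/4,\tau/2]$. The preceding window of length $w$ lies inside the segment. Extra requests never increase latency, so Lemma 2 bounds the expected regret in this slot by
$$\varepsilon_w+1/T\le3(4\Psi/\tau)^{1/p}.$$
For $\tau\le4\Psi$, the right-hand side exceeds 1 and the bound is trivial.

A segment of length $T_i$ thus contributes at most $6(4\Psi)^{1/p}T_i^{1-1/p}$. Hölder's inequality gives $\sum_iT_i^{1-1/p}\le\gamma^{1/p}T^{1-1/p}$. ∎

## V. Lower Bound for All Placement Strategies

### A. Main Result

***Theorem 2:*** Fix an integer $p\ge2$ and reals $0<\alpha<1/(p-1)$, $\beta>1/p$ and $C>0$. There are positive constants $k_0,N_0,\zeta,a$ with the following property. If $N\ge N_0$, $k_0\le k\le N^\zeta$ and $n\le N^\alpha$, then there is an integer $\Lambda\le N^a$ such that, for every $\gamma\ge1$ and $T=\gamma\Lambda$,
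$$R^*(N,k,n,\gamma,T)>N^C\gamma^\beta T^{1-\beta}.$$

For given functions $k(N)$ and $n(N)$, call $\beta$ *attainable* if there is a constant $C$ with the following property. For every $a$ and all sufficiently large $N$, we have $R^*\le N^C\gamma^\beta T^{1-\beta}$ whenever $\gamma\le T\le N^a$.

***Corollary 1:*** Let $n=\lfloor N^\alpha\rfloor$, where $0<\alpha<1$ and $1/\alpha$ is not an integer. Let $k\to\infty$ with $k=N^{o(1)}$. Then $\beta$ is attainable if and only if $\beta\le1/\lceil1/\alpha\rceil$.

*Proof:* For $p=\lceil1/\alpha\rceil$ we have $1/p<\alpha<1/(p-1)$. For large $N$, Theorem 1 shows that every $\beta\le1/p$ is attainable with $C=1$. Theorem 2 excludes every larger $\beta$. ∎

*Remark 1:* The idea of the construction is as follows. Put $r=p-1$ and $q\approx N^{1/r}$. The network state is a random point of $\mathbb F_q^D$. Each node is a hyperplane and can be fast only when it contains the state.

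Every $(r-1)$-dimensional affine subspace lies in a few hyperplanes, and these form a possible placement. There are roughly $q^{rD}$ such placements, and testing one takes roughly $q^D$ slots. One of them is secretly better, by roughly $\varepsilon=q^{-D}$. Finding it should then take roughly $\varepsilon^{-p}$ slots.

The obstacle is that a policy could arrange its hyperplanes in a grid, so that many states lie on many of them. It would then beat the secret placement without finding it. We prevent this by allowing fast nodes only when the state lies on a suitable variety.

### B. The Hard Environment

A *$t$-flat* is a $t$-dimensional affine subspace of $\mathbb F_q^D$. Put $r=p-1$ and $\eta=(1-r\alpha)/2$. Choose an integer $u\ge2$ with $\beta(p-2/u)>1$. Define, in this order,
$$s=\lceil76r/\eta\rceil,\quad j=\lceil8s/\eta\rceil,\quad \delta=2^ru(s+3),\quad J=\tbinom{j+\delta}{\delta}+s+1,$$
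$$s_1=Js,\quad e=2\delta+2ru(s_1+3),\quad h=\tbinom{e+r-1}{r-1}.$$
Let $D=uch$, where the integer $c$ is large enough that
$$c\ge2\tbinom{e+s_1}{s_1},\qquad c\ge rs+r^2+2,\qquad \beta(p-2/u)D>D+1+2rC.\tag{3}$$
Finally, put
$$d=3^{\lceil4D/\eta\rceil},\qquad \zeta=\eta/(32rd),\qquad k_0=\lceil2(D+1)/\zeta\rceil.$$
These are all constants, and from now on $N$ is large in terms of them.

Let $\kappa=\lceil N^\zeta\rceil$. Let $q$ be the largest power of two with $N':=2\kappa q^r\le N$, and let $b$ be the smallest power of two with $b\ge\kappa^2$. Since $(1-\zeta)(1-\eta)>r\alpha$ and $b\le N^{3\zeta}$, we have
$$q\le N\le q^{2r},\qquad n\le q^{1-\eta},\qquad b^d\le q^{\eta/4}.\tag{4}$$

The following proposition is proved in the appendices.

***Proposition 1:*** There are a set $X\subseteq\mathbb F_q^D$, a family $\mathcal B$ of $(r-1)$-flats contained in $X$, and sets $H_1,\dots,H_{N'}\subseteq\mathbb F_q^D$ with the properties below. Here $X_m(Q)$ is the set of points of $X$ that lie in $H_v$ for at least $m$ nodes $v\in Q$.

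- (G1) $|\mathcal B|\ge\frac12q^{r(D-r+1)-D/u}$.
- (G2) Every $F\in\mathcal B$ is contained in at least $\kappa$ of the $H_v$.
- (G3) $|X_d(Q)|\le q^s$ whenever $|Q|\le n$.
- (G4) $|X_K(Q)|\le3q^{r-1-\eta/2}$ whenever $|Q|\le n$, where $K=5de^{s_1}\kappa$.

All latencies will be 0 (fast) or 1 (slow). Nodes $v>N'$ are always slow.

*Reference law $\nu_0$:* Draw $x$ uniformly from $\mathbb F_q^D$. If $x\in X$, each node $v$ with $x\in H_v$ is fast independently with probability $1/b$. In all other cases a node is slow.

*Planted law $\nu_F$:* For $F\in\mathcal B$, use (G2) to fix a set $S_F$ of $k$ nodes with $F\subseteq H_v$. Label these nodes with distinct elements of $\mathbb F_b$. The law $\nu_F$ differs from $\nu_0$ only on $S_F$, and only when $x\in F$. In that case, draw a uniform polynomial of degree less than $d$ over $\mathbb F_b$. A node of $S_F$ is fast exactly when this polynomial vanishes at its label.

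### C. Regret Analysis

*Proof of Theorem 2:* Put
$$\omega=\Pr(x\in F)=q^{r-1-D},\qquad g=\omega b^{-d},\qquad \Lambda=q^{(p-2/u)D}.$$
By (4), $g\ge\omega q^{-\eta/4}$ and $\Lambda\le N^{pD}$, so we may take $a=pD$.

*i) The planted set is good.* If $x\in F$ and the polynomial is zero, then all of $S_F$ is fast. Thus $\nu_F[S_F]\ge g$.

*ii) No request is good under the reference law.* Let $|Q|\le n$. If $x\notin X_K(Q)$, then $k$ nodes of $Q$ are fast with probability at most
$$(K/b)^k\le N^{-\zeta k/2}\le q^{-D-1}\le\omega/q.$$
By (G4),
$$f_{\nu_0}(Q)\le3\omega q^{-\eta/2}+\omega/q\le g/4.$$

*iii) A request tests few flats.* Say that $Q$ *tests* $F$ if $|Q\cap S_F|\ge d$. The values of the random polynomial at any $d$ or fewer labels are independent and uniform. Hence, given $x$, the latencies in $Q$ have the same law under $\nu_F$ and $\nu_0$, unless $Q$ tests $F$ and $x\in F$. In particular,
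$$f_{\nu_F}(Q)\le g/4+\omega\,\mathbb 1\{Q\text{ tests }F\}.\tag{5}$$

A tested flat lies in $X_d(Q)$ and is spanned by $r$ of its points. By (G3), a fixed request tests a uniform $F\in\mathcal B$ with probability at most $\sigma:=q^{rs}/|\mathcal B|$. By (G1), (3) and $\omega\Lambda\ge1$,
$$\sigma\le\sigma\omega\Lambda\le2q^{rs+r^2-1-D/u}\le q^{-2}.$$

*iv) The planted flat stays hidden.* Use $\gamma$ segments of length $\Lambda$, each with its own independent uniform $F\in\mathcal B$. Fix a segment and condition on the history before it.

Couple the run under $\nu_F$ with a run under $\nu_0$, using the same internal randomness and the same states $x_t$. By iii), the runs can be made to agree until the first slot in which $Q_t$ tests $F$ and $x_t\in F$.

In the reference run, $Q_t$, $x_t$ and $F$ are independent. The runs therefore separate within the segment with probability at most $\sigma\omega\Lambda$. So in every slot of the real run,
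$$\Pr(Q_t\text{ tests }F)\le\sigma+\sigma\omega\Lambda\le2q^{-2}.$$

*v) Total regret.* By i), iv) and (5), the expected regret per slot is at least
$$g-g/4-2\omega q^{-2}\ge g/2\ge q^{-D-1}.$$
Some sequence of flats thus gives $R(T)\ge Tq^{-D-1}$. By (3) and (4), $\Lambda^\beta>q^{D+1}N^C$. Hence
$$R^*\ge Tq^{-D-1}>N^CT\Lambda^{-\beta}=N^C\gamma^\beta T^{1-\beta}.\qquad∎$$

*Remark 2:* The proof allows the policy to know the change-points. Also, the joint law of any $d$ nodes is the same in all segments. A detector that monitors individual nodes, such as the one in [1], therefore has no change to detect.

## VI. Conclusion

We have determined how redundancy controls latency regret under arbitrary dependence among nodes. In the regime of Corollary 1, the best exponent with a polynomial prefactor improves only when the number of requests passes $\dots,N^{1/4},N^{1/3},N^{1/2}$. In particular, a square-root guarantee like that of [1] extends to dependent latencies above about $\sqrt N$ requests and fails below that level.

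The result is asymptotic, and the constants $k_0$ and $N_0$ are very large. It leaves open the behavior exactly at the thresholds, the case of small codes, the effect of prices and migration, and whether an efficient policy can match Theorem 1.

## Appendix A: The Variety

For $r=1$, take $X=\mathbb F_q^D$ and let $\mathcal B$ consist of all its points. Then (G1) holds. In this appendix and in Appendix C, we assume $r\ge2$.

Varieties are taken over the algebraic closure $\mathbb K$ of $\mathbb F_q$. We write $\bar F$ for the extension of a flat $F$ to $\mathbb K$, $I(Z)$ for the ideal of $Z$, and $\mathfrak m_x$ for the ideal of a point $x$.

We use Bézout's inequality [17] in two standard forms. First, if a subset of $\mathbb K^t$ is defined by polynomials of degree at most $e$, then the degrees of its irreducible components sum to at most $e^t$. Second, if a polynomial $P$ does not vanish identically on an irreducible $Z$, then the components of $Z\cap\{P=0\}$ have dimension $\dim Z-1$ and total degree at most $\deg Z\cdot\deg P$.

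The next facts are also standard, and we include short proofs.

***Lemma 3:*** Let $Z\subseteq\mathbb K^D$ be irreducible of dimension $i$.

- (a) $Z$ has at most $q^i\deg Z$ points in $\mathbb F_q^D$.
- (b) Let $h_Z$ be the dimension of the space of restrictions to $Z$ of polynomials of degree at most $e$. Then $h_Z\ge\binom{e+i}{i}$. If $\deg Z>\delta$, then $h_Z\ge(\delta+1)\binom{e-\delta+i}{i}$.
- (c) Suppose that $i\ge1$, $\deg Z\le\delta$ and $x\in Z$. If an affine function $L$ is not in $I(Z)$, then it is not in $I(Z)+\mathfrak m_x^{\delta+1}$.

*Proof:* (a) The case $i=0$ is clear. Otherwise, choose a coordinate that is not constant on $Z$. Fix it to each of the $q$ values in $\mathbb F_q$, and apply Bézout's inequality and induction.

(b) For general linear forms $z=(z_1,\dots,z_i)$, the function field $\mathbb K(Z)$ has degree $\deg Z$ over $\mathbb K(z)$. The monomials in $z$ give the first bound.

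Let $A_t\subseteq\mathbb K(Z)$ be the $\mathbb K(z)$-span of the polynomials of degree at most $t$. If $A_{t+1}=A_t$, then $A_t$ is a finite-dimensional domain containing all coordinates, so it equals $\mathbb K(Z)$. Hence, if $\deg Z>\delta$, there are $\delta+1$ polynomials of degree at most $\delta$ that are independent over $\mathbb K(z)$. Multiplying them by the monomials in $z$ of degree at most $e-\delta$ gives the second bound.

(c) Cut $Z$ by $i-1$ general hyperplanes through $x$. This makes $Z\cap\{L=0\}$ finite. It leaves an irreducible curve through $x$, of degree at most $\delta$, on which $L$ is not identically zero. On the normalization of this curve, $L$ has at most $\delta$ zeros counted with multiplicity. But every element of $I(Z)+\mathfrak m_x^{\delta+1}$ vanishes to order at least $\delta+1$ at a point above $x$. ∎

***Lemma 4:*** There is a set $V\subseteq\mathbb K^D$, defined by polynomials over $\mathbb F_q$ of degree at most $e$, with the following properties.

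- (a) At least $\frac12q^{r(D-r+1)-D/u}$ flats $F$ of dimension $r-1$ satisfy $\bar F\subseteq V$.
- (b) If $\dim F\le s_1$, then $\dim(V\cap\bar F)\le r-1$.
- (c) If $\dim F\le s$, then each $(r-1)$-dimensional component of $V\cap\bar F$ has degree at most $\delta$.

*Proof:* Let $V$ be the common zero set of $c$ independent uniform polynomials of degree at most $e$.

Fix a $t$-flat $F$ with $t\le s_1$. The restrictions of the polynomials to $\bar F$ are independent and uniform in an $\mathbb F_q$-space of dimension $E=\binom{e+t}{t}\le c/2$. Put $y_t=2u(t+3)h$. This space has at most $q^{Ey_t}$ subspaces of codimension $y_t$. The restrictions all lie in one of them with probability at most
$$q^{(E-c)y_t}\le q^{-(t+3)D}.$$

There are at most $q^{(t+1)D}$ flats of dimension $t$. So, outside an event of probability at most $(s_1+1)q^{-2D}$, the span of the restrictions has codimension less than $y_t$ for every such flat. Then $h_Z<y_t$ for every irreducible $Z\subseteq V\cap\bar F$.

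If $\dim Z\ge r$, Lemma 3(b) gives $h_Z\ge h(e+r)/r\ge y_t$, a contradiction. If $t\le s$, $\dim Z=r-1$ and $\deg Z>\delta$, then Lemma 3(b) and $e\ge2\delta$ give $h_Z\ge\delta2^{1-r}h\ge y_t$, again a contradiction. This proves (b) and (c) outside the exceptional event.

A given $(r-1)$-flat satisfies $\bar F\subseteq V$ with probability $q^{-ch}=q^{-D/u}$. This is therefore the expected fraction of such flats. The exceptional event contributes less than half of this expectation, so some outcome outside it has fraction at least $\frac12q^{-D/u}$. Counting graphs of affine maps shows that there are at least $q^{r(D-r+1)}$ flats of dimension $r-1$. This proves (a). ∎

Take $X=V\cap\mathbb F_q^D$, and let $\mathcal B$ be the family in Lemma 4(a). Then (G1) holds.

## Appendix B: The Nodes

Here $r\ge1$. Let $H_1,\dots,H_{N'}$ be the zero sets of independent uniform affine functions on $\mathbb F_q^D$. Put $\lambda=q^{\eta/2}$. Call a node $v$ *typical* for a point set $Y$ if some flat $F\subseteq H_v$ of dimension less than $s$, possibly empty, satisfies
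$$|(H_v\cap Y)\setminus F|\le\lambda|Y|/q.$$

***Lemma 5:*** With positive probability, both of the following hold.

- (a) Every $(r-1)$-flat is contained in at least $\kappa$ and at most $4\kappa$ of the $H_v$.
- (b) For every nonempty $Q\subseteq[N']$ and every $m\ge1$, fewer than $|Q|/6$ nodes outside $Q$ are atypical for $X_m(Q)$.

*Proof:* In (a), the count for each flat is binomial with mean $2\kappa$. By Chernoff bounds, (a) fails with probability at most $2q^{rD}\exp(-\kappa/4)=o(1)$.

Every node is typical for the empty set, so fix a nonempty $Y$. Suppose that $v$ is atypical. Choosing points one at a time, we find more than $(\lambda|Y|/q)^s$ affinely independent ordered $s$-tuples in $H_v\cap Y$. The expected number of such tuples is at most $(|Y|/q)^s$. By Markov's inequality and (4), $v$ is atypical with probability at most $\lambda^{-s}\le N^{-19}$.

Now fix $Q$ of size $i$ and $m\le i$. Condition on the sets $H_v$ with $v\in Q$. This determines $X_m(Q)$ and leaves the other nodes independent. At least $i/6$ of them are atypical with probability at most $(N\cdot N^{-19})^{i/6}=N^{-3i}$. A union bound over $Q$ and $m$ gives $\sum_{i\ge1}N^{1-2i}=o(1)$. For $m>i$, the set $X_m(Q)$ is empty. ∎

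Fix such an outcome. Then (G2) holds.

Let $\varphi(m)=\max_{|Q|\le n}|X_m(Q)|$ and $n'=q^{1-\eta}(1+8D\ln q)$. An *assignment* is a collection of at most $n'$ pairs $(v,F)$, where $F\subseteq H_v$ is a flat of dimension less than $s$. A point is *$m$-covered* if it lies in flats assigned to at least $m$ different nodes. Let $\psi(m)$ be the largest number of $m$-covered points of $X$ over all assignments.

***Lemma 6:*** For every $m\ge1$, we have $\varphi(dm)\le1+2\psi(m)$.

*Proof:* It suffices to show that
$$\varphi(3m)\le q^{-\eta/4}\varphi(m)+\psi(m).\tag{6}$$
Indeed, $\psi$ is non-increasing and $\varphi\le q^D$, so $\lceil4D/\eta\rceil$ applications of (6) give the lemma.

Fix $Q$ with $|Q|\le n$, and put $\tau=8\lambda\varphi(m)/q$. Initially all points of $X_{3m}(Q)$ are *live*, and no flats are assigned. A pair $(x,v)$ is *open* if $x$ is live, $v\in Q$, $x\in H_v$, and no flat assigned to $v$ contains $x$. While live points remain, apply the first applicable rule.

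1. If a live point is in fewer than $2m$ open pairs, delete it.
2. If a node is in at least one and at most $\tau$ open pairs, delete the points of these pairs.
3. Assign to some node $v$ with open pairs a flat in $H_v$, of dimension less than $s$, that closes at least one eighth of them.

We show that rule 3 can be carried out whenever rules 1 and 2 do not apply. Let $Q'$ be the set of nodes with open pairs, and let $Q_1$ be a uniformly random subset of $Q'$. Call $v\in Q'\setminus Q_1$ *useful* if at least a quarter of its open points lie in $Y=X_m(Q_1)$.

Condition on $v\notin Q_1$. Each open point of $v$ lies on at least $2m-1$ other nodes of $Q'$, so it belongs to $Y$ with probability at least $1/2$. The fraction of such points in $Y$ thus has mean at least $1/2$, and it is at least $1/4$ with probability at least $1/3$. Hence each $v\in Q'$ is useful with probability at least $1/6$.

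Some choice of $Q_1$ therefore has at least $|Q'|/6\ge|Q_1|/6$ useful nodes. This $Q_1$ is nonempty because $Y$ is. By Lemma 5(b), one useful node $v$ is typical for $Y$. It has $o>\tau$ open points, of which at least $o/4$ lie in $Y$. Its flat misses at most $\lambda|Y|/q\le\tau/8$ of these. The flat thus closes at least $o/8$ pairs, as required.

Each node receives at most $1+8D\ln q$ flats, so the process ends and produces an assignment. Every point deleted by rule 1 is $m$-covered. Rule 2 applies at most once per node, so it deletes at most $n\tau\le8q^{-\eta/2}\varphi(m)$ points. This proves (6). ∎

Since $\psi(1)\le n'q^{s-1}$, Lemma 6 gives $\varphi(d)\le q^s$. This is (G3).

For $r=1$, Lemma 5(a) shows that $X_K(Q)$ is empty, so (G4) holds. For $r\ge2$, (G4) follows from Lemma 6 and Lemma 7 below, which completes the proof of Proposition 1.

## Appendix C: The Incidence Bound

***Lemma 7:*** If $r\ge2$, then $\psi(5e^{s_1}\kappa)\le q^{r-1-\eta/2}$.

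*Proof:* Fix an assignment and consider the $5e^{s_1}\kappa$-covered points of $X$. We discard at most $q^{r-1-\eta/2}$ of them and show that none remain.

*i) Reduction to varieties.* Let $\mathcal Z$ be the set of $(r-1)$-dimensional components of $V\cap\bar F$, over all assigned flats $F$. By Lemma 4 and Bézout's inequality, $|\mathcal Z|\le n'e^s$ and each member has degree at most $\delta$. All other components have smaller dimension. Discard the points on those other components. By Lemma 3(a), there are at most $n'e^sq^{r-2}$ of them.

Each $Z\in\mathcal Z$ lies in $\bar H_v$ for at most $4\kappa$ nodes $v$. Indeed, the intersection of these $\bar H_v$ is defined by affine equations over $\mathbb F_q$ and has dimension at least $r-1$. It therefore contains an $(r-1)$-flat, and Lemma 5(a) applies. Consequently, every remaining point lies on more than $e^{s_1}$ distinct members of $\mathcal Z$.

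Next, while some $Z\in\mathcal Z$ contains at least one and at most $q^{r-2+\eta/4}$ remaining points, discard those points. The total number discarded so far is at most
$$2n'e^sq^{r-2+\eta/4}\le q^{r-1-\eta/2}.$$
Suppose for contradiction that a nonempty set $Y$ remains. Then $|Y|\le n'q^{s-1}\le q^s$. Every $Z\in\mathcal Z$ that meets $Y$ contains more than $q^{r-2+\eta/4}$ of its points.

*ii) The varieties through a point span many dimensions.* Fix $x\in Y$ and put $U_0=\{x\}$. For $i=1,\dots,J$, we construct $Z_i\in\mathcal Z$ through $x$ and a flat $U_i\supseteq U_{i-1}$ of dimension at most $is$, such that
$$Z_i\subseteq\bar U_i,\qquad Z_i\not\subseteq\bar U_{i-1}.$$

By Lemma 4(b), any member of $\mathcal Z$ inside $\bar U_{i-1}$ is a component of $V\cap\bar U_{i-1}$. There are at most $e^{s_1}$ such components, so some $Z_i$ through $x$ is not inside $\bar U_{i-1}$. Let $U_i$ be the span of $U_{i-1}$ and an assigned flat that gives rise to $Z_i$. Both contain $x$, so the dimension grows by less than $s$.

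Also choose an affine function $L_i$ over $\mathbb F_q$ that vanishes on $U_{i-1}$ but not identically on $Z_i$. Since $L_i(x)=0$, it is a nonzero linear function of $z-x$, where $z$ denotes the coordinate vector.

*iii) A random projection.* Let $\pi:\mathbb F_q^D\to\mathbb F_q^j$ be a uniform linear map. Fix $x\in Y$ and a polynomial $G\in\mathbb F_q[y_1,\dots,y_j]$ of degree at most $\delta$ with $\nabla G(0)\ne0$. Let $\mathcal E_i$ be the event
$$G(\pi(z-x))\in I(Z_i)+\mathfrak m_x^{\delta+1}.$$
We claim that $\Pr(\mathcal E_1\cap\dots\cap\mathcal E_J)\le q^{-J}$.

Choose $w\in\mathbb F_q^j$ with $\langle\nabla G(0),w\rangle\ne0$. For a given $i$, partition the linear maps into classes of the form
$$\{\pi(z-x)+\xi wL_i(z):\xi\in\mathbb F_q\}.$$
The $q$ maps in a class agree on $\bar U_{i-1}$. They therefore agree on whether $\mathcal E_1,\dots,\mathcal E_{i-1}$ hold.

For $\xi\ne\xi'$, we can write
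$$G\big(\pi(z-x)+\xi wL_i\big)-G\big(\pi(z-x)+\xi'wL_i\big)=(\xi-\xi')L_iM,$$
where $M$ is a polynomial with $M(x)=\langle\nabla G(0),w\rangle\ne0$. Thus $M$ is invertible modulo $\mathfrak m_x^{\delta+1}$. If both maps satisfied $\mathcal E_i$, we would get $L_i\in I(Z_i)+\mathfrak m_x^{\delta+1}$, contrary to Lemma 3(c). So at most one map in each class satisfies $\mathcal E_i$, and the claim follows by induction on $i$.

There are at most $q^{s+\binom{j+\delta}{\delta}}=q^{J-1}$ pairs $(x,G)$. We can therefore fix $\pi$ so that no pair satisfies all of its $J$ events.

*iv) A polynomial of least degree.* Let $P\in\mathbb F_q[y_1,\dots,y_j]$ be a nonzero polynomial of least degree that vanishes on $\pi(Y)$. Counting monomials gives
$$\deg P\le j|Y|^{1/j}\le jq^{\eta/8}.$$

Let $Z\in\mathcal Z$ meet $Y$. Then $P\circ\pi$ has more than $q^{r-2+\eta/4}>\delta q^{r-2}\deg P$ zeros in $Z\cap\mathbb F_q^D$. By Bézout's inequality and Lemma 3(a), it vanishes identically on $Z$.

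For $x\in Y$, let $G(y)$ be $P(\pi(x)+y)$ with all terms of degree above $\delta$ removed. Then $G(\pi(z-x))$ is congruent to $P(\pi(z))$ modulo $\mathfrak m_x^{\delta+1}$. So $G$ satisfies all $J$ conditions at $x$. By the choice of $\pi$, this forces $\nabla P(\pi(x))=0$.

All partial derivatives of $P$ therefore vanish on $\pi(Y)$. By minimality of the degree, they are zero polynomials. Since $\mathbb F_q$ is a finite field of characteristic two, $P$ is a square. It is not constant, because $Y\neq\emptyset$. Its square root has smaller degree and vanishes on $\pi(Y)$, a contradiction. ∎
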